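\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\one}{\mathbf 1}

\title{Leakage Sensitivity from the\\Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointwise maximal leakage (PML) measures what a single output of a privacy mechanism reveals, and its value depends on the distribution of the private data. Grosse, Saeidian, Oechtering and Skoglund proved a sharp bound on the growth of PML when this distribution moves within an $\ell_1$-ball. In this work, we give a simpler proof. We observe that if $\eps$ is the largest leakage of a fixed mechanism, then $1-e^{-\eps}$ is a monotone seminorm of the data distribution. Both cases of the bound follow from one application of the triangle inequality. No lower bound on information density is needed, and the equality cases are proved without earlier results on optimal mechanisms. The same seminorm also gives short proofs of their Lipschitz bound, with half the constant, and of the optimality of their binary mechanism.
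\end{abstract}

\section{Introduction}

A privacy guarantee that uses the distribution of the data is only as reliable as the designer's knowledge of that distribution. This applies in particular to \emph{pointwise maximal leakage} (PML), introduced by Saeidian et al.~\cite{pml}. A mechanism is usually tuned to an estimate $P$, while the data follow some nearby distribution $Q$. One then has to know how much larger the leakage can be under $Q$.

Grosse et al.~\cite[Thm.~4]{source} answer this question for $\ell_1$-balls around $P$. Their theorem is the step that turns a guarantee for the estimate into one for the true distribution, and we regard it as the main result of \cite{source}. It has two cases: one for the \emph{first privacy region}, where the privacy parameter is small, and one for all other regions.

The only proof we know of is the original one \cite[App.~B]{source}, which has four steps. It passes from leakage to the R\'enyi divergence of order infinity between two output distributions. It then finds the worst perturbation of $P$, which leaves an expression in the largest and smallest entries of a column of the mechanism. In the first region, it controls the smallest entry by a separate lower bound on information density \cite[Prop.~1]{density}. Finally, it obtains equality in that region from the tightness of this lower bound for the optimal mechanism of \cite[Thm.~3]{extremal}.

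In this work, we change the scale on which leakage is measured. On the scale $1-e^{-\eps}$, leakage is a monotone seminorm of the data distribution. It can therefore grow by at most the seminorm of the added mass $(Q-P)_+$. This mass is small in total, which gives one case of the theorem. It is also small compared with $P$, which gives the other. The first three steps above are no longer needed for the bound, and we replace the fourth by a direct calculation.

\subsection{Overview of Contributions and Outline}

Section~\ref{sec:prelim} fixes notation, and Sections~\ref{sec:sets} and~\ref{sec:binary} contain the results. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} gives closing remarks. Proofs that do not follow their statements are in the appendices. The paper contributes the following.
\begin{itemize}
\item We express PML through a seminorm, and derive both bounds of \cite[Thm.~4]{source} from its triangle inequality (Sections~\ref{sec:seminorm} and~\ref{sec:ball}).
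\item We give a self-contained proof of both equality clauses (Appendix~\ref{app:equality}). We read them as the original proof uses them: the privacy level is attained, and an extremal mechanism is an optimal one. Under broader readings they are false (Section~\ref{sec:scope}).
\item We recover the Lipschitz bound, the $(\eps,\delta)$-guarantee and the optimal binary mechanism of \cite{source} from the same seminorm (Sections~\ref{sec:estimates} and~\ref{sec:binary}).
\end{itemize}

\section{Preliminaries and Notation}
\label{sec:prelim}

The private variable $X$ takes values in $\mathcal X=\{1,\dots,N\}$, where $N\ge2$. The letters $P$ and $Q$ denote distributions on $\mathcal X$ with full support, and $\pmin\coloneqq\min_xP(x)$. A \emph{mechanism} is a finite row-stochastic matrix $W$ with entry $W(y|x)$ in row $x$ and column $y$. Its output $Y$ has distribution $P_Y(y)=\sum_xP(x)W(y|x)$ under $P$, and $Q_Y$ under $Q$. Maxima over $y$ range over the non-zero columns. Inequalities between vectors or matrices hold entrywise, $\one_A$ is the indicator of a set $A$, and logarithms are natural.

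\subsection{Pointwise Maximal Leakage}

PML is defined in \cite{pml} through an adversarial threat model. We take the equivalent closed form \cite[Thm.~1]{pml} as our definition.

\begin{definition}[PML]
The leakage of $W$ to the outcome $y$ under $P$ is
\[
\ell_P(y)\coloneqq\log\frac{\max_xW(y|x)}{P_Y(y)}.
\]
We put $\emin(W,P)\coloneqq\max_y\ell_P(y)$, and say that $W$ satisfies \emph{$\eps$-PML with respect to $P$} if $\emin(W,P)\le\eps$.
\end{definition}

\subsubsection{Privacy regions}
No leakage exceeds $\eps_{\max}\coloneqq-\log\pmin$. In \cite{extremal}, the privacy parameters are divided into consecutive \emph{privacy regions}, indexed by $k$. Only the first boundary matters here. For $0\le\eps\le\eps_{\max}$, we have
\begin{equation}
\label{eq:region}
k=1\quad\Longleftrightarrow\quad 1-e^{-\eps}<\pmin,
\end{equation}
and we write $k>1$ for all remaining $\eps\le\eps_{\max}$.

\subsubsection{Extremal mechanisms}
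A utility is \emph{sub-convex} if it has the form $U(W)=\sum_y\mu(W(y|\cdot))$, where $\mu:\mathbb R_+^N\to\mathbb R_+$ is convex and positively homogeneous. The mutual information $I(X;Y)$ under a fixed $P$ is an example \cite{kairouz}. Since $\mu$ is subadditive, every stochastic matrix $K$ satisfies
\begin{equation}
\label{eq:dpi}
U(WK)\le\sum_{y,y'}K(y'|y)\,\mu(W(y|\cdot))=U(W).
\end{equation}
In \cite[Sec.~II-A2]{source}, extremal mechanisms are introduced as the optimal mechanisms for these utilities. Accordingly, we call an $\eps$-PML mechanism \emph{extremal} if it maximizes every sub-convex utility among the $\eps$-PML mechanisms for $P$.\footnote{In \cite{extremal}, the word denotes an arbitrary vertex of the polytope of $\eps$-PML mechanisms. Proposition~\ref{prop:vertices} treats that meaning.}

\subsection{Distributional Uncertainty}

For $\beta\ge0$, let $\mathcal B_\beta(P)$ be the set of full-support distributions $Q$ with $\|Q-P\|_1\le\beta$.

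\begin{definition}[Leakage sensitivity {\cite[Def.~6]{source}}]
The sensitivity of $W$ on $\mathcal B_\beta(P)$ is
\[
S_\beta(W,P)\coloneqq\sup_{Q\in\mathcal B_\beta(P)}\bigl(\emin(W,Q)-\emin(W,P)\bigr).
\]
\end{definition}

Such balls arise from sampling. If $\hat P$ is the empirical distribution of $m$ independent samples from $P$, then Weissman et al.~\cite{weissman} show that for all $\beta>0$,
\begin{equation}
\label{eq:weissman}
\mathbb P\bigl[\|\hat P-P\|_1\ge\beta\bigr]\le(2^N-2)\,e^{-m\beta^2/2}.
\end{equation}
We use \eqref{eq:weissman} only in Corollary~\ref{cor:delta}.

\section{PML for Sets of Distributions}
\label{sec:sets}

\subsection{PML as a Seminorm}
\label{sec:seminorm}

For each non-zero column $y$ of $W$, let
\[
u_y(x)\coloneqq1-\frac{W(y|x)}{\max_{x'}W(y|x')}\in[0,1],
\]
and for $v\in\mathbb R^N$ define
\[
\|v\|_W\coloneqq\max_y\sum_x|v(x)|\,u_y(x).
\]

\begin{proposition}
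\label{prop:seminorm}
The map $\|\cdot\|_W$ is a seminorm, is monotone on non-negative vectors, and is at most $\|\cdot\|_1$. For every $Q$,
\begin{equation}
\label{eq:identity}
\|Q\|_W=1-e^{-\emin(W,Q)}.
\end{equation}
\end{proposition}
\begin{proof}
Any maximum of weighted $\ell_1$-sums with weights in $[0,1]$ has the first three properties. By definition, $\sum_xQ(x)u_y(x)=1-e^{-\ell_Q(y)}$. Maximizing over $y$ gives \eqref{eq:identity}.
\end{proof}

\subsection{$\ell_1$-Uncertainty Sets}
\label{sec:ball}

We now state the main theorem and prove its bound.

\begin{theorem}[Grosse et al.~{\cite[Thm.~4]{source}}]
\label{thm:main}
Let $0\le\beta<2\pmin$ and $0\le\eps\le\eps_{\max}$. If $W$ satisfies $\eps$-PML with respect to $P$, then
\begin{equation}
\label{eq:main}
S_\beta(W,P)\le
\begin{cases}
-\log\bigl(1-\frac\beta2\frac{e^\eps-1}{\pmin}\bigr),&k=1,\\[.3em]
-\log\bigl(1-\frac\beta2e^\eps\bigr),&k>1.
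\end{cases}
\end{equation}
Equality holds in each of the following cases.
\begin{itemize}
\item[(a)] $k=1$ and $W$ is extremal. It is enough that $W$ maximizes $I(X;Y)$ among the $\eps$-PML mechanisms.
\item[(b)] $k>1$, $\eps=\emin(W,P)$, and every column of $W$ contains a zero. It is enough that one column with leakage $\eps$ contains a zero.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q\in\mathcal B_\beta(P)$ and $D\coloneqq\max\{Q-P,0\}$. Since $P$ and $Q$ have equal mass, $\|D\|_1\le\beta/2$, and hence also $D\le\frac{\beta}{2\pmin}P$. As $Q\le P+D$, Proposition~\ref{prop:seminorm} gives
\begin{equation}
\label{eq:triangle}
\|Q\|_W-\|P\|_W\le\|D\|_W\le\frac\beta2\min\Bigl\{1,\frac{\|P\|_W}{\pmin}\Bigr\}.
\end{equation}
Write $\eta=\emin(W,P)$ and $\eta'=\emin(W,Q)$. Substituting \eqref{eq:identity}, multiplying by $e^\eta$, and using $\eta\le\eps$, we get
\begin{equation}
\label{eq:rescaled}
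1-e^{-(\eta'-\eta)}\le\frac\beta2\min\Bigl\{e^\eps,\frac{e^\eps-1}{\pmin}\Bigr\}.
\end{equation}
The right-hand side is less than one because $e^\eps\le1/\pmin$. By \eqref{eq:region}, the second entry of the minimum is the smaller one exactly when $k=1$. Solving for $\eta'-\eta$ gives \eqref{eq:main}.

For (a) and (b), see Appendix~\ref{app:equality}.
\end{proof}

\begin{remark}
The argument also applies to the seminorm defined by a single column $y$. It then bounds $\ell_Q(y)-\ell_P(y)=\log(P_Y(y)/Q_Y(y))$ by the right-hand side of \eqref{eq:main}. The bound on $D_\infty(P_Y\|Q_Y)$ that appears within the original proof is thus recovered as well.
\end{remark}

\subsection{Scope of the Equality Cases}
\label{sec:scope}

The condition $\eps=\emin(W,P)$ in (b) is left implicit in \cite{source}. It cannot be dropped: for $\beta>0$, the right-hand side of \eqref{eq:main} increases strictly with $\eps$, while the left-hand side does not depend on $\eps$.

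\begin{example}[Unattained privacy level]
Let $P$ be uniform on three symbols, and let $W$ be the $3\times3$ matrix with zero diagonal and all other entries $1/2$. Then $\emin(W,P)=\log\frac32$, and (b) gives $S_\beta(W,P)=-\log(1-3\beta/4)$. The mechanism also satisfies $\log2$-PML, for which \eqref{eq:main} gives the larger value $-\log(1-\beta)$.
\end{example}

Similarly, (a) does not extend to all vertices of the polytope of $N\times N$ mechanisms satisfying $\eps$-PML. Their sensitivity can be computed exactly. For $k=1$, consider the mechanism of \cite[Thm.~3]{extremal}, which has outputs $z\in\mathcal X$ and can be written as
\begin{equation}
\label{eq:wstar}
W^*(z|x)=e^\eps\bigl(P(z)-(1-e^{-\eps})\one_{\{z\}}(x)\bigr).
\end{equation}
Its rows sum to one, and its entries are positive by \eqref{eq:region}.

\begin{proposition}
\label{prop:vertices}
Let $\eps>0$, $k=1$ and $0\le\beta<2\pmin$. Up to column order and zero columns, the vertices are the mechanisms $W$ obtained by summing the columns of $W^*$ over the blocks of a partition of $\mathcal X$. With one block, $S_\beta(W,P)=0$. Otherwise,
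\[
S_\beta(W,P)=-\log\Bigl(1-\frac\beta2\,\frac{e^\eps-1}{\min_AP(A)}\Bigr),
\]
where $A$ ranges over the blocks.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:vertices}.
\end{proof}

For $\beta>0$, a vertex therefore attains \eqref{eq:main} exactly when some least likely symbol forms a block of its own.

\begin{example}[A vertex with strict inequality]
Take $P=(\frac25,\frac15,\frac15,\frac15)$ and $\eps=\log\frac98$, as in \cite[Example~1]{source}. The bound is $-\log(1-5\beta/16)$, and $W^*$ attains it. The vertex with blocks $\{1\}$ and $\{2,3,4\}$ has leakage $\eps$ at both of its outputs, but its sensitivity is $-\log(1-5\beta/32)$.
\end{example}

\subsection{Guarantees for Distribution Estimates}
\label{sec:estimates}

Inequality \eqref{eq:triangle} was derived without any restriction on $\beta$. It therefore also yields \cite[Thm.~3]{source}, with half the Lipschitz constant, and \cite[Cor.~3]{source}.

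\begin{corollary}
For every $W$, $P$ and $Q$,
\begin{equation}
\label{eq:tv}
\bigl|e^{-\emin(W,P)}-e^{-\emin(W,Q)}\bigr|\le\tfrac12\|P-Q\|_1.
\end{equation}
Hence, on any set of distributions where $\emin(W,\cdot)\le C$, this function is $\frac12e^C$-Lipschitz in the $\ell_1$-distance.
\end{corollary}
\begin{proof}
Apply \eqref{eq:triangle} with $\beta=\|P-Q\|_1$, and then exchange $P$ and $Q$. The second claim holds because $-\log$ is $e^C$-Lipschitz on $[e^{-C},1]$.
\end{proof}

\begin{corollary}
\label{cor:delta}
Fix $\eps'>\eps\ge0$. Let $\hat P$ be as in \eqref{eq:weissman}, and let $W$ depend on the samples in any way. Consider the event that $\hat P$ has full support and $\emin(W,\hat P)\le\eps$, but $\emin(W,P)>\eps'$. Its probability is at most
\[
(2^N-2)\exp\bigl(-2m(e^{-\eps}-e^{-\eps'})^2\bigr).
\]
\end{corollary}
\begin{proof}
On this event, \eqref{eq:tv} forces $\|\hat P-P\|_1>2(e^{-\eps}-e^{-\eps'})$. Now use \eqref{eq:weissman}.
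\end{proof}

\section{The Optimal Binary Mechanism}
\label{sec:binary}

For binary data, each $u_y$ has at most one non-zero entry. This gives a short proof of the remaining theorem of \cite{source}, which was originally proved by intersecting two polytopes and solving for a vertex.

\begin{theorem}[Grosse et al.~{\cite[Thm.~5]{source}}]
\label{thm:binary}
Let $P=(p_1,p_2)$ with $p_1\ge p_2$, let $0\le\beta<2p_2$, and let $0\le\eps\le-\log(p_1-\beta/2)$. Put $a=1-e^{-\eps}$ and $q_i=p_i+\beta/2$. Then
\[
V=\frac{e^\eps}{1+\beta e^\eps}
\begin{bmatrix}q_2&q_1-a\\ q_2-a&q_1\end{bmatrix}
\]
maximizes every sub-convex utility among the mechanisms that satisfy $\eps$-PML with respect to all $Q\in\mathcal B_\beta(P)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is \cite{source}, to which Theorems~\ref{thm:main} and~\ref{thm:binary} are due. For $k>1$, its proof and ours rest on the same elementary fact, that at most $\beta/2$ of the mass moves. The saving is greatest for $k=1$, where comparing $D$ with $P$ removes the need for the information-density bound of \cite{density}. The two-point perturbation with which we show equality is taken from \cite[App.~B]{source}. The mechanism $W^*$ and its optimality are due to \cite{extremal}, where vertices and data processing are also used. We claim no novelty for the description of the vertices in Proposition~\ref{prop:vertices}.

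Comparing mechanisms by writing one as a post-processing of another goes back to Blackwell~\cite{blackwell}. For local differential privacy, this method is used by Kairouz et al.~\cite{kairouz} and by Amorino and Gloter~\cite{amorino}, and the factorizations in our appendices are instances of it. Diaz et al.~\cite{diaz} earlier combined continuity in the data distribution with deviation bounds for on-average privacy measures. More recent work studies contraction under PML constraints over sets of distributions \cite{dobrushin,contraction}, and the leakage of $W^*$ after post-processing \cite{envelopes}.

\section{Conclusion and Discussions}
\label{sec:conclusion}

On the scale $1-e^{-\eps}$, the sensitivity bound for PML is a triangle inequality. Its two cases come from comparing the added mass either with its own $\ell_1$-norm or with the reference distribution. The first privacy region is exactly the range in which the second comparison is the better one.

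\textbf{Future work}: The estimate $\|Q\|_W\le\|P\|_W+\|(Q-P)_+\|_W$ does not depend on the shape of the uncertainty set. It would be useful to know for which other confidence sets it leads to sharp bounds.

\normalsize
\appendices

\section{Proof of Equality in Theorem~\ref{thm:main}}
\label{app:equality}

If $\eps=0$, both sides of \eqref{eq:main} vanish. So let $a\coloneqq1-e^{-\eps}>0$. It suffices to find a column $y$ and a symbol $x_0$ with
\begin{equation}
\label{eq:criterion}
\sum_xP(x)u_y(x)=a,\qquad u_y(x_0)=\min\Bigl\{1,\frac a{\pmin}\Bigr\}.
\end{equation}
Indeed, we then have $\|P\|_W=a$. Obtain $Q$ from $P$ by moving mass $\beta/2$ to $x_0$ from a symbol where column $y$ is largest, and hence where $u_y$ vanishes. Since $\beta/2<\pmin$, we have $Q\in\mathcal B_\beta(P)$. Moreover, $\|Q\|_W\ge a+\frac\beta2u_y(x_0)$, so \eqref{eq:triangle} and \eqref{eq:rescaled} are equalities.

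\emph{Case (b).} Take a column $y$ with leakage $\eps$ and a zero in row $x_0$. Then $u_y(x_0)=1$, and \eqref{eq:criterion} holds because $a\ge\pmin$.

\emph{Case (a).} Let $P(x_0)=\pmin$. By \eqref{eq:wstar}, column $z$ of $W^*$ has weights $\frac a{P(z)}\one_{\{z\}}$. Thus $W^*$ satisfies $\eps$-PML, and its column $x_0$ satisfies \eqref{eq:criterion}. This proves equality for $W^*$, the mechanism on which the original proof relies.

To cover every extremal mechanism, let $W$ satisfy $\eps$-PML and put
\begin{equation}
\label{eq:kernel}
K(y|z)\coloneqq\frac{P_Y(y)-e^{-\eps}W(y|z)}{a}.
\end{equation}
The privacy constraint says that $K\ge0$. The rows of $K$ sum to one, and $\sum_zP(z)K(y|z)=P_Y(y)$. Therefore
\begin{equation}
\label{eq:factor}
(W^*K)(y|x)=e^\eps\bigl(P_Y(y)-aK(y|x)\bigr)=W(y|x).
\end{equation}
In particular, $W^*$ is extremal by \eqref{eq:dpi}. Form the Markov chain $X-Z-Y$ with $X\sim P$ and transitions $W^*$ and $K$. If $W$ maximizes mutual information, then
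\[
0\le I(X;Z|Y)=I(X;Z)-I(X;Y)\le0,
\]
so $X-Y-Z$ is also a Markov chain. Choose $y$ with $K(y|x_0)>0$. The event $\{Z=x_0,Y=y\}$ has positive probability, and the two chains give
\[
P_{X|Y=y}=P_{X|Y=y,Z=x_0}=P_{X|Z=x_0}.
\]
By Bayes' rule, column $y$ of $W$ is proportional to column $x_0$ of $W^*$. It has the same weights, and so it satisfies \eqref{eq:criterion}.\qed

\section{Proof of Proposition~\ref{prop:vertices}}
\label{app:vertices}

Keep $a=1-e^{-\eps}$. Let $K$ be any stochastic $N\times N$ matrix and $W=W^*K$. The output of $W^*$ under $P$ again has distribution $P$, so $P_Y(y)=\sum_zP(z)K(y|z)$ and \eqref{eq:factor} holds. Hence $W$ satisfies $\eps$-PML, and \eqref{eq:kernel} recovers $K$. Together with Appendix~\ref{app:equality}, this shows that $K\mapsto W^*K$ is an affine bijection from the stochastic matrices onto the polytope. The vertices are thus the images of the stochastic matrices with entries in $\{0,1\}$, which sum columns over blocks.

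A single block gives a constant output and no leakage. Otherwise, block $A$ has column $e^\eps(P(A)-a\one_A)$ and weights $\frac a{P(A)}\one_A$, so
\[
\|Q\|_W=a\max_A\frac{Q(A)}{P(A)}.
\]
The largest value of $Q(A)$ on $\mathcal B_\beta(P)$ is $P(A)+\beta/2$. The formula now follows from \eqref{eq:identity}.\qed

\section{Proof of Theorem~\ref{thm:binary}}
\label{app:binary}

The hypotheses give $a\le q_2\le q_1$, and $e^\eps(q_1+q_2-a)=1+\beta e^\eps$, so $V$ is stochastic. For any $W$, each $u_y$ vanishes at one of the two symbols, and the largest value of $Q(i)$ on the ball is $q_i$. By \eqref{eq:identity}, $W$ is therefore feasible if and only if $q_iu_y(i)\le a$ for all $i$ and $y$. Equivalently, each column $(w_1,w_2)^\top$ satisfies
\begin{equation}
\label{eq:cone}
q_1w_1\ge(q_1-a)w_2,\qquad q_2w_2\ge(q_2-a)w_1.
\end{equation}

If $\eps>0$, then $\det V$ is a positive multiple of $a(q_1+q_2-a)>0$. By the formula for a $2\times2$ inverse, \eqref{eq:cone} says exactly that $K\coloneqq V^{-1}W\ge0$. The rows of $K$ sum to one because those of $V$ and $W$ do. If $\eps=0$, then \eqref{eq:cone} says that the two rows of $W$ agree, as do those of $V$, and we take $K=W$. In both cases $V$ is feasible, and every feasible $W$ equals $VK$ for a stochastic $K$. By \eqref{eq:dpi}, $U(W)\le U(V)$.\qed

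\end{document}
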